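# The limits of cycle cuts for choice network revenue management

Claude

*Autonomous unpublished manuscript*

**Abstract**

The segment-based relaxation $SDCP+$ equals the choice deterministic linear program $CDLP$ when the consideration sets form a tree. For structures with cycles, Strauss and Talluri proposed cycle-flow and synchronization inequalities. We study how far such cuts can go.

On a ring of $k$ segments whose smallest overlap has $b$ products, we add *all* valid inequalities that distinguish at most $q$ groups of offer sets in some overlap. Taking $q=2$ implies both known families, and $q=2^b$ gives $CDLP$. We prove that $q$ must be of order $2^b$ to gain anything in the worst case. For every $\varepsilon>0$ there is a $\delta>0$ such that, for $q\le\delta2^b$, the worst-case ratio to $CDLP$ under general choice models and ample capacity is at least $(1-\varepsilon)k/(k-1)$. Without cuts it is at most $k/(k-1)$. If every segment has a private product, the cuts can close as little as a share $\varepsilon$ of the gap, even under random-utility choice.

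For arbitrary consideration sets, we show that the two known families can be neutralized by adding copies of products and products that nobody buys. Under the multinomial logit model they leave a ratio of at least $5/4-\varepsilon$ with three segments, and of order at least $\sqrt{L/\log L}$ with $L$ segments.

**Keywords:** discrete-choice models, network revenue management, consideration sets, valid inequalities

## 1 Introduction and literature review

In choice network revenue management a firm sells products that draw on shared, perishable resources. It controls sales through the set of products on offer. Customers come from several segments, each interested only in its own consideration set, and all segments see the same offer set.

The standard upper bound on expected revenue is the $CDLP$ of Gallego, Iyengar, Phillips, and Dubey [9] and Liu and van Ryzin [12]. Generating its columns is NP-hard when consideration sets overlap (Bront, Méndez-Díaz, and Vulcano [6]). Meissner, Strauss, and Talluri [13] give each segment its own distribution over offer sets, and use *product cuts* to make these distributions agree on overlaps. The resulting bound is $SDCP+$.

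Strauss and Talluri [16] (see also [17]) prove that $SDCP+$ equals $CDLP$ when the intersection graph of the consideration sets is a forest. This result is related to the extension theorem of Vorob'ev [18]. They also exhibit a cycle of three segments with ratio $3/2$. They then introduce cycle-flow and synchronization inequalities. Each family cuts off the fractional solution in their counterexample, and each closes the whole gap on their test network with one cycle. This raises the question whether these cuts, or stronger ones of the same kind, come with a guarantee, at least on a single cycle.

This paper answers the question in the negative. Our main result, Proposition 2, concerns rings. A flow inequality sees an overlap through one yes-or-no question, and a synchronization tree singles out one offer set at its root. We allow every valid inequality that sees some overlap through at most $q$ groups of offer sets, with arbitrary groups and no restriction on the other overlaps. We determine, up to a constant factor, how large $q$ must be to improve the worst case of $SDCP+$ by a fixed amount. It must be a constant fraction of the value at which the formulation becomes exact. Our second result, Proposition 3, treats the two families of [16] on every consideration set structure, and yields examples under the multinomial logit (MNL) model.

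The closest work outside revenue management concerns graphical models. The flow inequalities are cycle inequalities of Barahona and Mahjoub [4], applied to indicator variables. Sontag and Jaakkola [15] apply cycle inequalities to arbitrary two-cell partitions of the states, and Sontag [14] shows that this is weaker than full consistency on a cycle. Proposition 2 shows that almost the entire worst-case gap survives, even with a nearly maximal number of cells. Lower bounds for extended formulations, such as those of Chan, Lee, Raghavendra, and Steurer [7] and Aboulker et al. [1], restrict the number of inequalities. We place no limit on that number.

Our example is built on the pseudorandom triangle-free graphs of Alon [2], in an elementary form due to Kopparty [11]. The proof finds an approximate decomposition into triangles and then absorbs the remainder. This plan is familiar from graph decompositions, for instance in Barber, Kühn, Lo, and Osthus [5].

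In §2 we fix notation, and in §3 we define the approximations. In §4 we prove the lower bound for rings. In §5 we treat arbitrary consideration sets and the MNL model, and in §6 we conclude.

## 2 Model and notation

There is a set $J$ of $n$ products. Product $j$ has a fare $r_j\ge0$ and uses at most one unit of each resource. Resource $i$ has capacity $c_i>0$, and there are $T$ periods. Capacity is *ample* if $c_i\ge T$ for all $i$.

In each period a customer of segment $l\in\{1,\dots,L\}$ arrives with probability $\lambda_l$, where $\sum_l\lambda_l\le1$. Segment $l$ has a consideration set $C_l\subseteq J$. When $S$ is offered, the customer buys at most one product of $S\cap C_l$, with probabilities that depend only on $S\cap C_l$. We write $R^l(S)$ for the expected revenue and $\vec Q^l(S)$ for the expected resource use. A product is *private* if only one segment considers it, and *shared* if several do. The set of shared products in $C_l$ is $K_l$.

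We use three classes of choice models.

- Under *general* choice, as in [16], the purchase probabilities are arbitrary.
- Under *random-utility* choice, each segment has a distribution over ordered lists of products of $C_l$. A customer draws a list and buys its first offered product, if there is one.
- Under *MNL* choice, segment $l$ buys $j\in S\cap C_l$ with probability $v_{lj}/(1+\sum_{j'\in S\cap C_l}v_{lj'})$, where all $v_{lj}>0$.

## 3 Approximations

### 3.1 $CDLP$ and $SDCP+$

We divide the variables of [16] by $T$, so that each $w^l$ is a probability distribution on the subsets of $C_l$. All our approximations have the form

$$
\max\ T\sum_l\lambda_l\sum_{S\subseteq C_l}R^l(S)w^l_S
\qquad\text{s.t.}\qquad
T\sum_l\lambda_l\sum_{S\subseteq C_l}\vec Q^l(S)w^l_S\le\vec c,
$$

with further restrictions on $w=(w^l)$. The name of a program also denotes its optimal value.

In $CDLP$, the family $w$ must be *induced*: there is one random set $S\subseteq J$ such that $S\cap C_l$ has distribution $w^l$ for every $l$. In $SDCP+$, we only require that $w^l$ and $w^{l'}$ have the same marginal on $C_l\cap C_{l'}$, for all $l,l'$. By inclusion–exclusion, this is equivalent to the product cuts, equations (3) of [16].

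### 3.2 Cycle-flow and synchronization inequalities

A *cycle* is a sequence $l_1,\dots,l_k$ of $k\ge3$ distinct segments in which cyclically consecutive consideration sets overlap. All starting points and both directions are allowed. (For two segments, the conditions below follow from the product cuts.)

*Flow inequalities.* Choose nonempty sets $A_i\subseteq C_{l_i}\cap C_{l_{i+1}}$, where $l_{k+1}=l_1$. Let $E_i$ be the event that all of $A_i$ is offered. Inequality (8) of [16] reads

$$
\Delta(w):=\sum_{i=2}^k w^{l_i}(E_{i-1}\setminus E_i)-w^{l_1}(E_1\setminus E_k)\ \ge\ 0. \tag{1}
$$

It holds for induced $w$, since an offer set in $E_1\setminus E_k$ lies in some $E_{i-1}\setminus E_i$.

*Synchronization.* Call $(S_1,\dots,S_k)$, with $S_i\subseteq C_{l_i}$, *compatible* if cyclically consecutive sets agree on the overlap of their segments. For each $A\subseteq K_{l_1}$ we require a nonnegative measure $y$ on the compatible sequences with $S_1\cap K_{l_1}=A$ such that

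$$
\begin{aligned}
y(S_1=S)&=w^{l_1}_S &&\text{whenever } S\cap K_{l_1}=A,\\
y(S_i=S)&\le w^{l_i}_S &&\text{for all } i \text{ and } S.
\end{aligned} \tag{2}
$$

Section 6.2 of [16] gives three versions of the synchronization cuts. They use one variable per node of the full tree, per node of the reduced tree, or per path. Each follows from (2), by giving a node or path the mass of the sequences that pass through it.

We write $SDCP^{+FS}$ for $SDCP+$ with (1) and (2) imposed on all cycles. A lower bound on this value therefore applies to every version in [16].

### 3.3 Rings and the resolution of a cut

A *ring* consists of segments $1,\dots,k$, with $k\ge3$ and indices modulo $k$. Its overlaps $O_l=C_l\cap C_{l+1}$ are nonempty and pairwise disjoint, and all other products are private. Put $b=\min_l|O_l|$.

Since each $w^l$ has total mass one, any linear inequality can be written as

$$
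\sum_l\sum_{S\subseteq C_l}f_l(S)\,w^l_S\ge0 .
$$

It is *valid* if $\sum_l f_l(S\cap C_l)\ge0$ for every $S\subseteq J$.

The inequality has *resolution at most $q$* if, for some overlap $O_i$, the subsets of $O_i$ can be partitioned into at most $q$ cells with the following property: replacing $S\cap O_i$ by another member of its cell changes neither $f_i$ nor $f_{i+1}$. Different inequalities may use different overlaps and partitions. Let $SDCP^{q}$ be $SDCP+$ with all valid inequalities of resolution at most $q$.

Given such a partition at $O_i$, a *coupling* of $w$ is a random sequence $(S_1,\dots,S_k)$ such that:

- each $S_l$ has distribution $w^l$;
- $S_l$ and $S_{l+1}$ agree on $O_l$ for $l\ne i$;
- $S_i\cap O_i$ and $S_{i+1}\cap O_i$ lie in the same cell.

**Lemma 1.** *On a ring, $w$ satisfies all valid inequalities of resolution at most $q$ if and only if it has a coupling for every overlap and every partition into at most $q$ cells.*

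Proof

In a coupling, replace $S_{i+1}\cap O_i$ by $S_i\cap O_i$. This leaves $f_{i+1}$ unchanged and turns the sets into the projections of one offer set. Hence $\sum_lf_l(S_l)\ge0$, and we take expectations.

Conversely, fix a partition. Let the *record* of a set $S\subseteq C_l$ be $S$ itself, except that for $l\in\{i,i+1\}$ we replace $S\cap O_i$ by its cell. Suppose that the distributions of the records under $w$ were not those of a single random offer set. A separating hyperplane would then give a violated valid inequality of resolution at most $q$. So such a random offer set exists. Draw it, and then draw each $S_l$ from $w^l$ conditionally on its record. □

**Proposition 1.** *On a ring, for $q\ge2$,*

$$
CDLP=SDCP^{2^b}\le SDCP^q\le SDCP^{+FS}\le SDCP+.
$$

*With ample capacity, $SDCP+\le\frac{k}{k-1}\,CDLP$.*

Proof

Every inequality has resolution at most $2^b$. This gives the equality and the first inequality.

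The flow inequalities have resolution at most 2. For (2), let $O$ be an overlap of segment $l_1$, and partition its subsets into $\{A\cap O\}$ and the rest. Restrict the coupling of Lemma 1 to the event that the shared products offered to $l_1$ are exactly $A$. On this event the sequence is compatible, so the restriction satisfies (2).

For the last statement, take an optimal solution of $SDCP+$ and drop the segment that contributes least. The others form a path. Draw their sets in order, each conditionally on its overlap with the preceding one. The union is a random offer set that earns at least a fraction $(k-1)/k$ of $SDCP+$. □

## 4 A lower bound for rings

### 4.1 The result

**Proposition 2.** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for every ring and every $q$ with $1\le q\le\delta2^b$.*

*(a) There is an instance with general choice and ample capacity in which*
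$$SDCP^q\ge(1-\varepsilon)\frac{k}{k-1}\,CDLP>0.$$

*If every segment has a private product, then also:*

*(b) There is an instance with general choice and a single resource in which $SDCP^q>0$ and $SDCP^q\ge CDLP/\varepsilon$.*

*(c) There is an instance with random-utility choice and ample capacity in which $(SDCP+)>CDLP$ and*
$$(SDCP+)-SDCP^q\le\varepsilon\,\big((SDCP+)-CDLP\big).$$

By Proposition 1, the ratio $k/(k-1)$ cannot be increased, and the range of $q$ is optimal up to the factor $\delta$.

The idea is easiest to see with three segments. The offer sets in each overlap stand for the vertices of a graph, and a segment buys only if its two overlaps show adjacent vertices. The graph has no triangle, so no offer set serves all three segments. Yet showing each segment a random edge satisfies the product cuts. We prove that, after a little noise is added, merging the vertices of one overlap into few enough cells makes this solution induced, however the cells are chosen.

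### 4.2 A triangle-free graph

Let $\mathbb F$ be the field with $s=2^r\ge4$ elements, with trace $\mathrm{Tr}:\mathbb F\to\mathbb F_2$. Put $Z=\mathbb F^3$, $N=s^3$ and

$$
D=\{(ux,\,ux^2,\,ux^3):\ x\ne0,\ \mathrm{Tr}(u)=1\}.
$$

Different pairs $(u,x)$ give different vectors, so $|D|=s(s-1)/2$.

Let $p$ be the uniform probability measure on $Z$, and let $\pi=p\times p$. Inner products and norms are taken with respect to $p$ or $\pi$. Let $\sigma$ be the distribution of $(z,z+d)$, for independent uniform $z\in Z$ and $d\in D$. Define $Mf(z)=\mathbb E_df(z+d)$. The next lemma is known [2, 11], and we include a proof for completeness.

**Lemma 2.** *No three elements of $D$, distinct or not, sum to zero. Moreover $\sigma\le3s\,\pi$, and every nonconstant character of $Z$ is an eigenfunction of $M$ with eigenvalue at most $4/s$ in absolute value.*

Proof

Suppose that $\sum_{i=1}^3u_i(x_i,x_i^2,x_i^3)=0$. The polynomial $P(X)=1-\prod_i(1-X/x_i)$ has degree 3 and no constant term, and it equals 1 at each $x_i$. Hence $\sum_iu_i=\sum_iu_iP(x_i)=0$. But $\sum_iu_i$ has trace 1, a contradiction.

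The density of $\sigma$ with respect to $\pi$ is at most $N/|D|\le3s$.

The eigenvalue of a nonconstant character is the mean over $(u,x)$ of $(-1)^{\mathrm{Tr}(uP(x))}$, for a nonzero polynomial $P$ of degree at most 3 with no constant term. The mean over $u$ is $1$ if $P(x)=0$, is $-1$ if $P(x)=1$, and is $0$ otherwise. Each of these two equations has at most three solutions. The absolute value of the eigenvalue is therefore at most $3/(s-1)\le4/s$. □

### 4.3 Merging offer sets hides the cycle

Consider three nodes $0,1,2$, each with a partition of $Z$. Node 0 has an arbitrary partition into at most $q$ nonempty cells. At the other two nodes the cells are single points.

A *system* $y$ assigns to each pair of nodes a nonnegative measure on their pairs of cells, so that the two measures at any node have the same marginal there. We write $y(A,B)$ for the masses, $y(A)$ for the marginals, and $|y|$ for the common total mass. Inequalities between systems hold entry by entry.

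A nonnegative measure $\mu$ on triples of cells gives a system $\partial\mu$, made up of its pairwise marginals. We call such systems *induced*. Putting $\sigma$ or $\pi$ on every pair of nodes gives systems that we denote by the same letters. The system $\pi$ is induced.

**Lemma 3.** *For every $\xi\in(0,1)$ there is a $\delta_0>0$ such that $(1-\xi)\sigma+\xi\pi$ is induced whenever $q\le\delta_0N$.*

We prove this through three claims. The first accounts for most of $\sigma$. The second makes the remainder small at every cell of one node. The third absorbs a remainder that is small at all cells.

**Claim 1.** *We can write $\sigma=\partial\mu+y$ with $\mu\ge0$, where $y$ is a system with $|y|\le4\sqrt{768q/N}$.*

Proof

Let $z_0,z_1,z_2,z_3$ be a walk with a uniform start and independent uniform steps in $D$. Define $G(z,z')=1/p(A)$ if $z$ and $z'$ lie in the same cell $A$ of node 0, and $G(z,z')=0$ otherwise. Every row and column of $G-1$ has mean zero, and $\|G-1\|^2\le q$.

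For $i=0,1,2$, let $H_i=(M^i\otimes M^{2-i})G$. Then

$$
H_i(z_i,z_{i+1})=\mathbb E[\,G(z_0,z_3)\mid z_i,z_{i+1}\,].
$$

The expansion of $G-1$ contains only products of two nonconstant characters. Lemma 2 therefore gives $\|H_i-1\|^2\le(4/s)^4q$. From now on we evaluate $G$ and the $H_i$ along the walk. Since $\sigma\le3s\pi$,

$$
\mathbb E(H_i-1)^2\le3s\,(4/s)^4q=768q/N=:\tau^2 .
$$

Reweight the distribution of the walk by $G/\max(1,H_0,H_1,H_2)$. The marginal of $(z_i,z_{i+1})$ now has density at most $H_i/\max(1,H_i)\le1$ with respect to $\sigma$. The total mass is at least

$$
\mathbb EG-\sum_i\mathbb E\Big[G\Big(1-\frac1{\max(1,H_i)}\Big)\Big]
=\mathbb EH_0-\sum_i\mathbb E(H_i-1)^+\ \ge\ 1-4\tau .
$$

On the support of the reweighted measure, $z_0$ and $z_3$ lie in a common cell $A$. Let $\mu$ be the resulting measure on triples $(A,z_1,z_2)$, and put $y=\sigma-\partial\mu$. □

**Claim 2.** *Let $0<\theta<1$ and $s\ge192/\theta^4$. Let $y$ be a system with $y\le\sigma+\pi$ and $|y|\le\theta^5/64$, and fix a node. Then $y+\theta\pi=\partial\mu'+y'$ with $\mu'\ge0$, where $y'$ is a system with $y'(A)\le2\theta p(A)$ for every cell $A$ of that node.*

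Proof

We use $A,A'$ for cells of the fixed node, and $B,C$ for cells of the other two nodes. Let $\mathcal X$ be the set of cells with $y(A)>\theta p(A)$. Then

$$
\sum_{A\in\mathcal X}p(A)\le\theta^4/64 .
$$

Define

$$
\beta_A(B)=1+\frac{\sigma(A,B)}{p(A)p(B)},\qquad
\gamma_A(C)=1+\frac{\sigma(A,C)}{p(A)p(C)},
$$

and regard these as functions on $Z$ that are constant on cells.

The function $\beta_A-1$ has mean 1 and takes values in $[0,3s]$. Hence $\|\beta_A-2\|^2\le3s$, and Lemma 2 gives $\|M(\beta_A-2)\|^2\le48/s$. Let $u_{A'}$ be the mean of $M(\beta_A-2)$ over $A'$. Then

$$
\langle\beta_A,\beta_{A'}\rangle=2+\sum_B\frac{\sigma(A',B)}{p(A')}\beta_A(B)=4+u_{A'}.
$$

Using $(4+u)^2\le32+2u^2$ and Jensen's inequality, we obtain

$$
\sum_{A'\in\mathcal X}p(A')\langle\beta_A,\beta_{A'}\rangle^2\le32\cdot\frac{\theta^4}{64}+\frac{96}s\le\theta^4 .
$$

The same bound holds for $\gamma$. By Cauchy–Schwarz, for every $A$,

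$$
\sum_{A'\in\mathcal X}p(A')\langle\beta_A,\beta_{A'}\rangle\langle\gamma_A,\gamma_{A'}\rangle\le\theta^4. \tag{3}
$$

For $A\in\mathcal X$ put $\mu(A,B,C)=y(A,B)\,y(A,C)/y(A)$, and put $\mu=0$ elsewhere. This measure has mass $y(A)$ at each $A\in\mathcal X$. Its marginals on the two pairs containing the fixed node are at most $y$. Since $y\le\sigma+\pi$,

$$
\mu(A,B,C)\le\theta^{-1}p(A)p(B)p(C)\beta_A(B)\gamma_A(C). \tag{4}
$$

Its marginal on the third pair is therefore at most $h(B,C)p(B)p(C)$, where

$$
h(B,C)=\theta^{-1}\sum_{A'\in\mathcal X}p(A')\beta_{A'}(B)\gamma_{A'}(C).
$$

Obtain $\mu'$ from $\mu$ by deleting the triples with $h(B,C)>\theta$. By (4) and (3), the mass deleted at a cell $A$ is at most

$$
\theta^{-1}\sum_{B,C}\mu(A,B,C)h(B,C)
\le\theta^{-3}p(A)\sum_{A'\in\mathcal X}p(A')\langle\beta_A,\beta_{A'}\rangle\langle\gamma_A,\gamma_{A'}\rangle
\le\theta p(A).
$$

The marginal of $\mu'$ on the third pair is at most $\theta\pi$. Thus $y'=y+\theta\pi-\partial\mu'$ is nonnegative, and so it is a system. Finally, $y(A)-\mu'(A)\le\theta p(A)$ for every $A$. For $A\in\mathcal X$ this is the last display, and for other $A$ it is the definition of $\mathcal X$. □

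**Claim 3.** *If a system satisfies $y(A)\le\zeta p(A)$ at every cell of every node, then $y+3\zeta\pi$ is induced.*

Proof

Define

$$
\begin{aligned}
\mu(A,B,C)={}&y(A,B)p(C)+y(A,C)p(B)+y(B,C)p(A)\\
&+\Big(|y|+3\zeta-\frac{y(A)}{p(A)}-\frac{y(B)}{p(B)}-\frac{y(C)}{p(C)}\Big)p(A)p(B)p(C).
\end{aligned}
$$

This is nonnegative. Summing over $C$ gives $y(A,B)+3\zeta p(A)p(B)$, and the other two pairs are symmetric. □

Proof of Lemma 3

Set $\theta_3=\xi/15$, $\theta_2=\theta_3^5/128$ and $\theta_1=\theta_2^5/128$. Choose $\delta_0$ so that

$$
4\sqrt{768\delta_0}\le\theta_1^5/64\qquad\text{and}\qquad\delta_0\le(\theta_1^4/192)^3 .
$$

Since $1\le q\le\delta_0s^3$, we have $s\ge192/\theta_1^4$.

Start with the remainder $y$ of Claim 1. Apply Claim 2 at the three nodes in turn, with parameters $\theta_1,\theta_2,\theta_3$. An application with parameter $\theta$ increases the remainder by at most $\theta\pi$, so the remainder stays below $\sigma+\pi$. Its mass is at most $2\theta_1=\theta_2^5/64$ before the second application, and at most $2\theta_2=\theta_3^5/64$ before the third. The hypotheses of Claim 2 thus hold each time.

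The final remainder has marginals at most $4\theta_3p$ at all three nodes. By Claim 3, the system $\sigma+(\theta_1+\theta_2+13\theta_3)\pi$ is induced. The coefficient of $\pi$ is at most $\xi\le\xi/(1-\xi)$. Adding a further multiple of $\pi$ and rescaling proves the lemma. □

### 4.4 From the graph to the ring

Proof of Proposition 2

Let $T'=\lceil2/\varepsilon\rceil$ and $\xi=1/(4T')\le\varepsilon/8$. Take $\delta_0$ from Lemma 3 and put $\delta=\delta_0/8$. Let $r=\lfloor(b-1)/3\rfloor$, which is at least 2 because $\delta2^b\ge1$. Then $2^{b-3}\le N\le2^{b-1}$, so $q\le\delta_0N$. In each overlap, encode the elements of $Z$ by distinct nonempty subsets.

Say that segment $l$ *passes* an offer set if its two overlaps show the codes of elements $z,z'$ with

$$
z+z'\in D\quad(\text{if } l\le3),\qquad z=z'\quad(\text{if } l>3).
$$

By Lemma 2, no offer set is passed by all $k$ segments.

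Define $w$ as follows. Private products are always offered. For $l\le3$, the pair $(z,z')$ has distribution $(1-\xi)\sigma+\xi\pi$. For $l>3$, the element $z=z'$ is uniform. Every overlap shows a uniform code, so the product cuts hold. Each of the first three segments passes with probability at least $1-\xi$, and the others always pass.

We check the condition of Lemma 1. Regard $O_1$, $O_2$ and the block $O_3,\dots,O_k$ as the three nodes of §4.3. A partition at $O_i$ gives a partition of $Z$ into at most $q$ cells. By symmetry, Lemma 3 applies with the node of $O_i$ as node 0. Draw a cell and the other two elements from the distribution that the lemma provides.

For each of the two pairs containing node 0, draw an element of that cell from $(1-\xi)\sigma+\xi\pi$, conditionally on the cell and on the other element of the pair. This gives segments $1,2,3$ their correct distributions. If $i\in\{1,2\}$, show the element of the block to all segments $l>3$. If $i\ge3$, show segment 3's element of the cell to segments $4,\dots,i$, and segment 1's element of the cell to segments $i+1,\dots,k$. The result is a coupling. Hence $w$ satisfies every valid inequality of resolution at most $q$.

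In all three instances we take $\lambda_l=1/k$.

(a) Let $T=1$ and let all fares be 1. A segment buys an offered product if it passes, and buys nothing otherwise. Then $0<CDLP\le(k-1)/k$, while $w$ earns at least $1-\xi$.

(b) Let $T=kT'$. Every product uses a single resource of capacity 1. A private product $h_1$ of segment 1 has fare 1, and all other fares are 0. If segment 1 passes and is offered $h_1$, it buys $h_1$ with probability $\xi$. A segment that does not pass buys a shared product whenever one of its shared products is offered. There are no other purchases.

An offer set earns at most $\xi/k$ per period, and it earns nothing unless segment 1 passes. If segment 1 passes, the first segment after it that does not pass sees a nonempty code. The offer set then uses at least $1/k$ units per period. Hence $CDLP\le\xi$.

The solution $w$ uses at most $T'(\xi+3\xi)=1$ unit. It earns at least $T'\xi(1-\xi)\ge\xi/\varepsilon$.

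(c) Let $T=1$. Shared products have fare 1, and each segment $l$ has a private product $h_l$ with fare 2. By inclusion–exclusion there are real numbers $a^l_B$ with

$$
\mathbf 1[l\text{ passes }S]=\sum_{B\subseteq K_l}a^l_B\,\mathbf 1[S\cap B=\emptyset].
$$

For each $B$ we give probability $\eta|a^l_B|$ to one list.

- If $a^l_B>0$, the list is $B$ followed by $h_l$. When $h_l$ is offered, it earns $1+\mathbf 1[S\cap B=\emptyset]$.
- If $a^l_B<0$, the list is $B$ alone. It earns $1-\mathbf 1[S\cap B=\emptyset]$.

Here $\eta>0$ is small and the same for all segments, and the remaining probability goes to the empty list.

When $h_l$ is offered, $R^l(S)$ equals a constant plus $\eta\,\mathbf 1[l\text{ passes }S]$. Otherwise it is no larger. Let $\bar R$ be the average of these constants. Then

$$
CDLP\le\bar R+\eta-\frac\eta k,\qquad
\bar R+\eta-\frac{3\xi\eta}k\le SDCP^q\le (SDCP+)\le\bar R+\eta .
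$$

The last inequality is an equality, because $w$ with $\xi$ replaced by 0 satisfies the product cuts. The gap is therefore at least $\eta/k$, and the cuts remove at most $3\xi\eta/k\le\varepsilon\eta/k$ of it. □

## 5 Arbitrary consideration sets

For the two families of [16] we do not need a specially built instance. Any instance can be modified so that they have almost no effect.

### 5.1 Copying products

First add, for each product $j$, a *null* product that is considered by the same segments as $j$ and is never bought. Call the resulting $2n$ products *originals*. Then replace each original by $m$ copies with the same fare, resources and segments.

A customer treats an original as offered when at least one of its copies is offered. The customer chooses an original as before, and buys one of its offered copies uniformly at random. We call the result the *$m$-fold copy* of the instance.

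This operation preserves the intersection graph. It also preserves random-utility choice, since each entry of a list can be replaced by its copies in random order. Finally, it preserves $CDLP$ and $SDCP+$. In one direction we map each offer set to the non-null originals that it represents, and in the other we offer a fixed copy of each product.

**Proposition 3.** *For every instance and every $\varepsilon\in(0,1)$, the $m$-fold copy satisfies*
$$SDCP^{+FS}\ge(1-\varepsilon)\,(SDCP+)$$
*for all sufficiently large $m$.*

*Consequently, over all instances with a given intersection graph, $SDCP^{+FS}/CDLP$ and $(SDCP+)/CDLP$ have the same supremum. This holds for general choice and for random-utility choice.*

Proof

To *lift* a set of originals, choose one copy of each original, independently and uniformly, and replace each member of the set by its chosen copy. We use four families of distributions.

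- $\tilde w$ is the lift of an optimal solution $w$ of $SDCP+$, extended so that all null originals are always offered.
- $\nu_0$ is induced by the empty offer set.
- $\nu_1$ is induced by a uniformly random set of copies.
- $\nu_2$ is induced by the lift of a uniformly random set of originals.

Choose $0<\eta\le\varepsilon/4$ with $4\eta T\le\varepsilon\min_ic_i$, and let $m\ge2^{4n+1}/\eta$. Put

$$
w^*=\big(1-\tfrac\varepsilon2-2\eta\big)\tilde w+\tfrac\varepsilon2\nu_0+\eta\nu_1+\eta\nu_2 .
$$

This satisfies the product cuts. It uses at most $(1-\varepsilon/2)c_i+2\eta T\le c_i$ units of resource $i$, and it earns at least $(1-\varepsilon)(SDCP+)$. It remains to verify (1) and (2) on a cycle $l_1,\dots,l_k$.

*Flow inequalities.* The function $\Delta$ is linear, and it is nonnegative on $\nu_0,\nu_1,\nu_2$. Call a set *thin* if it contains at most one copy of each original. The family $\tilde w$ offers only thin sets. There are four cases.

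1. $A_1$ is not thin. Then $\tilde w(E_1)=0$, so $\Delta(\tilde w)\ge0$.

2. $A_k$ is not thin. By the product cuts, the sum in (1) is at least $\sum_{i\ge2}(\tilde w(E_{i-1})-\tilde w(E_i))=\tilde w(E_1)$. Again $\Delta(\tilde w)\ge0$.

3. Every $A_i$ lies in $A_1\cup A_k$, which is a subset of $C_{l_1}$. By the product cuts, every term of $\Delta(\tilde w)$ can be evaluated under the single distribution $\tilde w^{l_1}$. Hence $\Delta(\tilde w)\ge0$.

4. Both $A_1$ and $A_k$ are thin, and some $A_j\not\subseteq A_1\cup A_k$. Since $A_1\ne\emptyset$, we have $\Delta(\tilde w)\ge-\tilde w(E_1)\ge-1/m$. Every offer set in $(E_1\cap E_k)\setminus E_j$ has $\Delta\ge1$. As $|A_1\cup A_k|\le4n$, this event has probability at least $2^{-4n-1}$ under $\nu_1$. Thus $\Delta(w^*)\ge\eta2^{-4n-1}-1/m\ge0$.

*Synchronization.* Write $K=K_{l_1}$. Call a position $i$ *full* if $K\subseteq C_{l_i}$. Position 1 is full.

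We first build a random compatible sequence $(U_1,\dots,U_k)$ of sets of originals. Visit the full positions in order. Draw each $U_i$ from $w^{l_i}$, conditionally on agreement with the set at the preceding full position. By the product cuts, $U_i$ has distribution $w^{l_i}$. All these sets agree on $K$, so the last one also agrees with $U_1$.

For a position $i$ between cyclically consecutive full positions $i'$ and $i''$, which may coincide, put $U_i=(U_{i'}\cup U_{i''})\cap C_{l_i}$. The resulting sequence is compatible. Lift it, using the same chosen copies at all positions.

Each of $\nu_0,\nu_1,\nu_2$ also gives a random compatible sequence, by projection. Mix the four sequences with the weights in $w^*$, and let $y$ be the restriction to the event $S_1\cap K=A$. The equality in (2) holds.

Every component has the correct marginal at every position, except possibly the first component at positions that are not full. So we only need to check the inequality in (2) when $i$ is not full and $A$ has positive probability under $\tilde w$.

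In that case some null original is shared by $l_1$ and not considered by $l_i$, and $A$ contains exactly one of its copies. In the sequences for $\tilde w$ and $\nu_2$, the chosen copy of this original is uniform and independent of $S_i$. Restricting to $S_1\cap K=A$ therefore multiplies their masses at $S_i=S$ by at most $1/m$.

Moreover, the lift of any random set of originals considered by $l_i$ has distribution at most $4^n\nu_2^{l_i}$. So these two components together contribute at most

$$
\frac{4^n+1}{m}\,\nu_2^{l_i}(S)\le\eta\,\nu_2^{l_i}(S)
$$

to $y(S_i=S)$. The other two contribute at most $\frac\varepsilon2\nu_0^{l_i}(S)+\eta\nu_1^{l_i}(S)$. This proves (2). □

### 5.2 Examples under the MNL model

**Proposition 4.** *Consider MNL choice with ample capacity.*

*(a) For every $\varepsilon>0$ there is a ring of three segments with $SDCP^{+FS}/CDLP\ge5/4-\varepsilon$.*

*(b) There is a constant $\kappa>0$ such that, for all large $L$, some instance with $L$ segments has $SDCP^{+FS}/CDLP\ge\kappa\sqrt{L/\log L}$.*

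Proof

Suppose that each segment of an instance follows a single list, and take its $m$-fold copy. If a list has length $t$, give the copies of its $i$-th entry the MNL weight $W^{t+1-i}$. Give the segment's other products the weight $1/W$. As $W\to\infty$, the MNL probabilities converge to those of the $m$-fold copy. With ample capacity, each program maximizes over a fixed polytope, so its value converges too.

By Proposition 3, it is therefore enough to obtain the stated ratios for $SDCP+$ with single lists. Let $\Lambda$ be large. We omit a common positive factor from all revenues.

(a) Products 1 and 2 have fare 1, products 3 and 4 have fare $\Lambda$, and product 5 has fare $\Lambda^2$. Each segment considers exactly the products on its list.

| Segment | Relative arrival rate | List | Sets of weight $1/2$ |
|---|---|---|---|
| A | $1$ | $1,2$ | $\{1\}$, $\{2\}$ |
| B | $\Lambda^{-1}$ | $3,1,4$ | $\{4\}$, $\{1,3,4\}$ |
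| C | $\Lambda^{-2}$ | $2,3,5$ | $\{5\}$, $\{2,3,5\}$ |

The overlaps are $\{1\}$, $\{2\}$ and $\{3\}$. The solution in the last column offers each of them with probability $1/2$, so it satisfies the product cuts. It earns at least $1+1+1/2$.

Under any offer set, each segment contributes either 1 or at most $1/\Lambda$. Segment C contributes 1 only if products 2 and 3 are closed. In that case A needs product 1 open, while B needs it closed. Hence $CDLP\le2+1/\Lambda$.

(b) We use the encoding of independent sets by geometric fares from Aouad, Farias, Levi, and Segev [3] and Désir, Goyal, and Zhang [8]. By Kim [10], for all large $L$ there is a triangle-free graph on $\{1,\dots,L\}$ whose independence number $\alpha$ is $O(\sqrt{L\log L})$.

Let $B_l$ be the set of neighbors of $l$ with smaller index. Product $l$ has fare $\Lambda^l$. Segment $l$ has relative arrival rate $\Lambda^{-l}$ and considers $B_l\cup\{l\}$. Its list is $B_l$ followed by $l$.

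Segment $l$ contributes 1 if $l$ is offered and no product of $B_l$ is offered. Otherwise it contributes at most $1/\Lambda$. The segments that contribute 1 form an independent set, so $CDLP\le\alpha+L/\Lambda$.

Let $w^l$ put weight $1/2$ on each of $\{l\}$ and $B_l$, and take $l<l'$. If they are adjacent, their overlap is $\{l\}$, because the graph has no triangle. Otherwise it is $B_l\cap B_{l'}$. In both cases each of the two segments sees all of the overlap or none of it, with probability $1/2$ each. The product cuts hold, and $(SDCP+)\ge L/2$. □

## 6 Conclusions

The product cuts suffice on a tree, but a single cycle already calls for cuts of nearly full resolution. Under general choice and ample capacity, improving the worst-case ratio $k/(k-1)$ on a ring by a fixed amount requires resolution of order $2^b$, and resolution $2^b$ gives $CDLP$ itself. The flow and synchronization inequalities follow from resolution 2 on a ring. For every intersection graph, they leave the worst-case ratio unchanged under both general and random-utility choice.

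Our examples have large overlaps, and we have not tried to optimize $\delta$ or $m$. The results are therefore consistent with the improvements reported in [16] for small overlaps. For the MNL model we have proved lower bounds only against the two known families. Whether other cuts of low resolution give a guarantee for MNL segments remains open.
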